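# Doubly Exponential Convergence of Sobolev Regularized MMD Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration complexity of Sobolev descent, the discrete form of the Sobolev regularized maximum mean discrepancy (SrMMD) flow, when its step size and regularization may vary between iterations. The known guarantee is polynomial in $1/\delta$ for accuracy $\delta$, and it assumes a source condition along the whole trajectory. We consider smooth positive densities on the torus, with Matérn or Stein kernels of Sobolev order $r>d/2+3$. We show that $(1+o(1))\log_2\log(1/\delta)$ iterations suffice, with no assumption on the trajectory. In the worst case this count is optimal, *including its leading constant*, among schedules whose steps have size at most one and do not fold the space. From $N$ i.i.d. particles, $(1+o(1))\log_2\log N$ iterations give an MMD of $N^{-r/d+\varepsilon}$. No $N$ points do better than order $N^{-r/d}$, and the previous bound was a power of $1/\log N$.

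## 1 Introduction

Many algorithms for sampling and generative modelling move a distribution $\mu_0$ towards a target $\pi$ by composing simple maps. They are usually analysed as discretized gradient flows, which leads to small steps and to iteration counts polynomial in the inverse accuracy.

Sobolev descent [17] is such an algorithm. Its maps are built from an MMD witness function with a gradient penalty. Tian, Sriperumbudur, Gretton and Chen [22] extended it to unnormalized targets and bounded its complexity by $\tilde{\mathcal O}(\delta^{-1/\alpha})$. Here $\alpha\le1$ is the exponent of a source condition assumed at every iterate. Their analysis fixes the regularization $\lambda$ and takes a step size proportional to it.

Each iteration solves a linear system coupling all the particles, so it costs as much as a Newton step. We ask whether the method can also converge like Newton's method: *how many iterations does Sobolev descent need under the best schedule?*

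**Contributions.** Section 3 identifies the unit step as a smoothed Newton step for the transport problem. Section 4 gives a schedule that converges globally with order $2-o(1)$ in every $C^j$ norm, together with a matching lower bound. Section 5 shows that the particle algorithm produces an almost optimal equal-weight quadrature rule in about $\log_2\log N$ iterations. The results cover Stein kernels, for which the iterations use only the score of $\pi$.

**Notations.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify measures with their densities. The pairing of a distribution with a function is $\langle z,g\rangle$, and $W_q$ is the $q$-Wasserstein distance. Let $\Lambda=(1-\Delta)^{1/2}$, and let $\Psi^a$ denote the pseudodifferential operators with symbols in $S^a_{1,0}$. With Littlewood–Paley blocks $(P_j)_{j\ge0}$, the Hölder–Zygmund norms are
$$|z|_a=\sup_{j\ge0}2^{ja}\|P_jz\|_\infty,\qquad a\in\mathbb R.$$
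Matrices carry the operator norm. Constants $c,C>0$ may depend on the kernel, $d$, $\mu_0$, $\pi$ and the regularity indices, but never on $\lambda$, $N$ or the iteration.

## 2 Background & Related Work

### 2.1 Sobolev descent

Let $k$ be a kernel with RKHS $\mathcal H$ and integral operator $K$. Write $m_\mu=K\mu$, so that $\operatorname{MMD}(\mu,\pi)=\|m_\mu-m_\pi\|_{\mathcal H}$. Define $S_\mu$ by $\langle f,S_\mu g\rangle_{\mathcal H}=\int\nabla f\cdot\nabla g\,\mathrm d\mu$. One step of Sobolev descent [17, 22] is
$$f_{\mu,\lambda}=(S_\mu+\lambda\mathrm{Id})^{-1}(m_\mu-m_\pi),\qquad \mu^+=(\mathrm{Id}-\gamma\nabla f_{\mu,\lambda})_\#\mu.\tag{1}$$

**Assumption 1 (Kernel).** For some $r>d/2+3$ we have $K-\Lambda^{-2r}\in\Psi^{-2r-1}$. Moreover, $\langle z,Kz\rangle>0$ for every smooth $z\ne0$ of mean zero.

**Assumption 2 (Densities).** $\mu_0$ and $\pi$ have positive $C^\infty$ densities.

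Assumption 1 holds for the periodic Matérn kernel $K=(\omega-\Delta)^{-r}$, $\omega>0$, which is the example used in [22] to motivate the source condition. It also holds for the Langevin Stein kernel built from the Matérn kernel of order $r+1$ (Appendix A.1). The MMD is then the kernel Stein discrepancy (KSD).

### 2.2 Convergence of kernel flows and Newton methods

**Kernel flows.** Global guarantees for the MMD flow and several of its variants rest on conditions along the trajectory [1, 6, 12, 22]. For Sobolev kernels of order greater than one on the torus, Chizat et al. [7] remove such conditions for the MMD flow started near the target, and obtain sharp polynomial rates. Point sets that beat the Monte Carlo rate are studied in [5, 9, 24]. These works concern minimizers of the MMD, its stationary points, or thinning of a larger sample.

**Newton methods.** The closest method is that of Chandramoorthy, Schäfer and Marzouk [4]. They compose Newton corrections obtained from an elliptic PDE involving the score of the current iterate. Their convergence theorem is local, concerns densities, and states no rate. Newton methods for the KL divergence appear in [8, 23], and [14] takes single Newton steps for kernel moment matching along a tempered path.

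**Techniques.** We use three known ideas: Moser's flow along the mixture path [16], whose link with $\lambda=0$ is noted in [17]; comparison with a smooth flow through a modulated energy, as in [20]; and the Nash–Moser principle of smoothing a Newton step [11, 15].

## 3 Scheduled SrMMD Descent

**Definition 3.1 (Schedule).** A *schedule* is a sequence $(\gamma_s,\lambda_s)\in(0,1]\times(0,\infty)$. It defines $\mu_{s+1}=\mu_s^+$ through Eq. (1). A step is *non-folding* if $\gamma\nabla^2f_{\mu,\lambda}\prec\mathrm{Id}$ everywhere, in which case its map is a diffeomorphism.

Only $\nabla f_{\mu,\lambda}$ matters, so we normalize the witness to have mean zero. Set $A_\mu f=-\nabla\cdot(\mu\nabla f)$ and $e=\mu-\pi$.

**Proposition 3.2 (Newton structure).** *Under Assumption 1 there is a self-adjoint $L\in\Lambda^{2r}+\Psi^{2r-1}$ with $L1=1$ such that*
$$\|g\|_L^2:=\langle Lg,g\rangle\asymp\|g\|_{H^r}^2,\qquad \operatorname{MMD}^2(\mu,\pi)=\langle e,L^{-1}e\rangle\asymp\|e\|_{H^{-r}}^2.$$
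*For every probability measure $\mu$, the witness $f=f_{\mu,\lambda}$ is the unique solution in $H^r$ of*
$$A_\mu f+\lambda Lf=e.\tag{2}$$
*If $\gamma=1$ and $v=\nabla f$, then*
$$\mu^+-\pi=\lambda Lf+\nabla^2\!:\!R,\qquad R=\int_0^1(1-\theta)\,(\mathrm{Id}-\theta v)_\#(v\otimes v\,\mu)\,\mathrm d\theta.\tag{3}$$

The proof is in Appendix A.1. By Eq. (3), a unit step leaves only a regularization error and a quadratic error. Throughout, we write
$$\lambda=\ell^{\,p},\qquad p=2r-2.$$
The witness resolves lengths larger than $\ell$ and damps smaller ones.

**Remark 3.3 (Connection with Levenberg–Marquardt).** The unit step is the Levenberg–Marquardt step for the equation $m_{X_\#\mu_0}=m_\pi$ in the unknown map $X$. The classical quadratic convergence theory needs a local error bound [25], whereas the derivative here is a compact operator. The theory for ill-posed problems imposes a cone-type condition on the nonlinearity [10]. We need neither condition. Our estimates lose one derivative per step, and $\lambda$ restores it at the price of a factor $\|v\|_\infty/\ell$. We therefore keep $\ell$ at least comparable to the displacement.

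## 4 Iteration Complexity of SrMMD Descent

**Theorem 4.1 (Doubly exponential decay).** *Suppose Assumptions 1 and 2 hold. There is a non-folding schedule, with $\gamma_s=1$ for all but finitely many $s$, such that for every $j\in\mathbb N$,*
$$\|\mu_s-\pi\|_{C^j}\le\exp\big(-2^{(1-o(1))s}\big)\qquad\text{as }s\to\infty.$$
*In particular, $\operatorname{MMD}^2$ (or $\operatorname{KSD}^2$) and the KL, $\chi^2$ and Fisher divergences are all below $\delta$ after $(1+o(1))\log_2\log(1/\delta)$ iterations.*

The proof is in Appendix A.2. The initial density need not be close to the target. The schedule begins with a warm-up at constant parameters, whose length does not depend on $\delta$. It then takes unit steps while $\lambda_s$ is approximately squared at each iteration.

The proof also covers the simpler rule $\lambda_{s+1}=\lambda_s^{q_0}$ after the warm-up, where $q_0>1$ depends only on $r$ and $d$. That rule needs $\mathcal O(\log\log(1/\delta))$ iterations.

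| Algorithm | Hypothesis | Metric | Iterations |
|---|---|---|---|
| DrMMD [6] | source condition, isoperimetry | $\chi^2$ | $\tilde{\mathcal O}(\delta^{-(1+\alpha)/\alpha})$ |
| SrMMD, fixed $\lambda$ [22] | source condition | $\operatorname{MMD}^2$ / $\operatorname{KSD}^2$ | $\tilde{\mathcal O}(\delta^{-1/\alpha})$ |
| SrMMD, Theorem 4.1 | smooth positive densities | every $C^j$ | $\le(1+o(1))\log_2\log\frac1\delta$ |
| SrMMD, Theorem 4.2 | uniform target, non-folding steps | $\operatorname{MMD}^2$ / $\operatorname{KSD}^2$ | $\ge\log_2\log\frac1\delta-\mathcal O(1)$ |

*Table 1: Iteration complexities. The first two rows are as reported in [22] and are stated on $\mathbb R^d$. The last two are on the torus.*

A finely tuned schedule might do better by making the two terms of Eq. (3) cancel. The next result rules this out. For a probability measure on the circle, let $\operatorname{Disc}(\mu)=\sup_I|\mu(I)-|I||$, where $I$ ranges over arcs.

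**Theorem 4.2 (Matching lower bound).** *Let $d=1$, let $\pi$ be uniform, and suppose Assumption 1 holds. There is $c>0$, depending only on $k$, such that every non-folding step satisfies*
$$\operatorname{Disc}(\mu^+)\ge c\operatorname{Disc}(\mu)^2,$$
*for every probability measure $\mu$, every $\gamma\in(0,1]$ and every $\lambda>0$. Consequently, for each $\mu_0\ne\pi$ and every non-folding schedule,*
$$\operatorname{MMD}(\mu_S,\pi)\ge\exp(-C\,2^S),\tag{4}$$
*where $C$ depends only on $k$ and a lower bound for $\operatorname{Disc}(\mu_0)$. Eq. (4) also holds in any dimension if $k$ is translation invariant, $\pi$ is uniform, and the density $\mu_0\ne\pi$ depends on one coordinate.*

The proof is in Appendix A.3. It allows atomic measures and adaptively chosen schedules. The idea is that a step landing very close to $\pi$ has a displacement that almost solves a stationary dissipative Burgers equation, and such displacements must be small.

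## 5 Particle Implementation of Scheduled SrMMD Descent

Let $\hat\mu_0$ be the empirical measure of $N$ i.i.d. samples from $\mu_0$, and apply Eq. (1) to obtain $\hat\mu_s$. This is the particle algorithm of [22, Proposition 5.1], which solves one $Nd\times Nd$ linear system per step. We assume that $m_\pi$ can be evaluated. For a Stein kernel it is zero.

**Theorem 5.1 (Almost optimal quadrature).** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon>0$. For all large $N$ there is a deterministic schedule of length $S=(1+o(1))\log_2\log N$ such that, with probability at least $1-1/N$, all steps are non-folding and*
$$\operatorname{MMD}(\hat\mu_S,\pi)\le N^{-r/d+\varepsilon}.$$

The proof is in Appendix C. For comparison, the particle error in [22, Theorem 5.2] is of order $(\log N)^{-\alpha/(2-\alpha)}$, and exact samples from $\pi$ have error of order $N^{-1/2}$.

The exponent $r/d$ cannot be improved, since every $N$-point rule has worst-case error at least $cN^{-r/d}$ on the unit ball of $H^r$ [18]. The length cannot be improved either when $d=1$ and $\pi\ne\mu_0$ is uniform. Indeed, Theorem 4.2 applies to $\hat\mu_0$. With probability tending to one, every non-folding schedule then needs $\log_2\log N-\mathcal O(1)$ steps to reach an error $N^{-c}$.

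**Remark 5.2 (The schedule is not monotone).** The schedule lowers $\ell$ almost to the particle spacing $N^{-1/d}$ and then *raises* it back to $1$, much like a multigrid V-cycle [3]. Rearranging particles at a fine scale creates quadratic errors at coarser scales, and the rising phase removes them.

## 6 Discussion

With a suitable schedule, Sobolev descent is a globally convergent method of order $2-o(1)$, and no non-folding schedule has a higher order in general.

The results are asymptotic for a fixed problem. The schedule depends on $\mu_0$ and $\pi$, and its warm-up may be very long in high dimension or for strongly multimodal targets. We do not treat $\mathbb R^d$, Gaussian kernels or vanishing densities. The lower bound is proved for the uniform target, and it leaves open what folding steps or steps with $\gamma>1$ could achieve. We report no experiments.

---

# Supplementary Material

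## A Proof of Main Results

**Standard facts.** We use the following from [2, Chapter 2] and [21, Chapter 13].

- The norm $|z|_a$ is nondecreasing and log-convex in $a$. For non-integer $a>0$ it is equivalent to the Hölder norm.
- We have $|z|_0\le C\|z\|_\infty\le C_\zeta|z|_\zeta$ for $\zeta>0$, and $|z|_{a-d/2}\le C\|z\|_{H^a}$.
- For $a>0$, $|gh|_a\le C(|g|_a\|h\|_\infty+\|g\|_\infty|h|_a)$.
- For $B\in\Psi^{a'}$ and any real $a$, $|Bz|_a\le C|z|_{a+a'}$, where $C$ depends on finitely many symbol seminorms.

### A.1 Proof of Proposition 3.2

Let $\Pi$ subtract the mean. The operator $\Pi K\Pi+(\mathrm{Id}-\Pi)$ differs from $K$ by a smoothing operator. It is elliptic, self-adjoint and positive definite, so it has an inverse $L\in\Lambda^{2r}+\Psi^{2r-1}$ with $L1=1$. The operator $\Lambda^{-r}L\Lambda^{-r}$ is a positive, injective, compact perturbation of the identity, which gives the norm equivalences. Since $e$ has mean zero, $\langle e,Ke\rangle=\langle e,L^{-1}e\rangle$.

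The reproducing property gives $S_\mu f=KA_\mu f$. Before normalization, the witness therefore satisfies $\lambda f=K(e-A_\mu f)$. The distribution $e-A_\mu f$ lies in $H^{-r}$ and has mean zero. Hence $f\in H^r$, and applying $L\Pi$ gives Eq. (2). Uniqueness follows from coercivity.

Taylor's formula for $g(x-v(x))$, integrated against $\mu$, gives $\mu^+=\mu-A_\mu f+\nabla^2\!:\!R$. With Eq. (2), this is Eq. (3). ∎

For the Stein kernel, integration by parts gives $K=\sum_iB_i^*(\omega-\Delta)^{-r-1}B_i$, where $B_iz=\pi\,\partial_i(z/\pi)$. Since $B_i-\partial_i\in\Psi^0$, we have $K-\Lambda^{-2r}\in\Psi^{-2r-1}$. Also $\langle z,Kz\rangle=0$ only if $z$ is a multiple of $\pi$. Thus Assumption 1 holds.

### A.2 Proof of Theorem 4.1

Fix $\beta\in(0,1/2)$ with $2\beta<r-3-d/2$, and set $b=\beta/4$.

**Lemma A.1 (Warm-up).** *For every $\eta>0$ there are $\gamma,\lambda\in(0,1]$ and $S_0$ with the following property. The first $S_0$ steps with these parameters satisfy $\gamma\|\nabla^2f_{\mu_s,\lambda}\|_\infty\le1/2$, their densities are smooth, and $|\mu_{S_0}-\pi|_\beta\le\eta$.*

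*Proof.* Let $\rho_t=\pi+\exp(-t)(\mu_0-\pi)$, and fix $t_*$ with $|\rho_{t_*}-\pi|_\beta\le\eta/2$. Constants in this proof may depend on $t_*$. Let $g_t$ be the smooth mean-zero solution of $A_{\rho_t}g_t=\rho_t-\pi$. The flow $\dot Y=-\nabla g_t(Y)$, $Y_0=\mathrm{Id}$, pushes $\mu_0$ to $\rho_t$.

By Lemma B.2, the map $X\mapsto-\nabla f_{X_\#\mu_0,\lambda}\circ X$ is bounded and Lipschitz in the uniform norm. Let $X_t$ solve the corresponding ODE with $X_0=\mathrm{Id}$. Put $\nu_t=(X_t)_\#\mu_0$ and $f_t=f_{\nu_t,\lambda}$. Then $f_t$ is continuous in $H^r$.

Suppose that $\|\nabla^2(f_t-g_t)\|_\infty\le1$ for $t<t_1$, where $0\le t_1\le t_*$. Then $c\le\nu_t\le C$ on $[0,t_1]$. Lift both flows to $\mathbb R^d$ and set
$$\sigma=\nu-\rho,\qquad Z=X-Y,\qquad \mathcal D=\langle\sigma,L^{-1}\sigma\rangle+\lambda\|Z\|^2_{L^2(\mu_0)}.$$
This choice of $\mathcal D$ is suggested by the metric in [22, Appendix A.6]. Eq. (2) gives $\partial_t\sigma=-\sigma+\lambda Lf$, and so
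$$\begin{aligned}\tfrac12\dot{\mathcal D}={}&-\langle\sigma,L^{-1}\sigma\rangle+\lambda\langle\sigma,g\rangle+\lambda\int\big[f(X)-f(Y)-Z\cdot\nabla f(X)\big]\,\mathrm d\mu_0\\&-\lambda\int\big[g(X)-g(Y)-Z\cdot\nabla g(Y)\big]\,\mathrm d\mu_0\ \le\ \tfrac14\lambda^2\|g\|_L^2+C\mathcal D.\end{aligned}$$
Grönwall's inequality yields $\mathcal D\le C\lambda^2$. Two densities bounded by $M$ satisfy $\|\nu-\rho\|_{\dot H^{-1}}\le\sqrt M\,W_2(\nu,\rho)$ [13, 19]. Therefore
$$\|\sigma\|_{H^{-r}}\le C\lambda,\qquad\|\sigma\|_{H^{-1}}\le C\sqrt\lambda.$$

The difference $u=f-g$ solves $A_\nu u+\lambda Lu=\sigma-A_\sigma g-\lambda Lg$. Let $E^2=\|\nabla u\|_{L^2}^2+\lambda\|u\|_L^2$. Interpolation gives $\|u\|_{H^a}\le C\ell^{1-a}E$ for $1\le a\le r$. Testing the equation with $u$, we find
$$E^2\le C\big(\lambda\|u\|_{H^r}+\sqrt\lambda\,\|u\|_{H^2}\big)\le C\ell^{r-2}E.$$
Taking $a=2+2\beta+d/2<r-1$ gives $|f_t-g_t|_{2+2\beta}\le C\ell^{r-1-a}$ on $[0,t_1]$. For small $\lambda$ this strictly improves the assumed bound. By continuity, all the estimates then hold on $[0,t_*]$.

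Fix such a $\lambda$ and let $\gamma=t_*/S_0$. The descent is Euler's method for the Lipschitz ODE above. As $S_0\to\infty$, its maps converge uniformly and, by Lemma B.2, its witnesses converge in $H^r$, uniformly in time. For large $S_0$ we thus have
$$|f_{\mu_s,\lambda}|_{2+2\beta}\le C,\qquad\|\mu_{S_0}-\rho_{t_*}\|_{H^{-r}}\le C\lambda,$$
and in particular $\gamma\|\nabla^2f_{\mu_s,\lambda}\|_\infty\le1/2$.

By the change of variables formula, each step multiplies the $C^{0,2\beta}$ norm of the density by at most $1+C\gamma$. Hence $|\mu_{S_0}|_{2\beta}\le C$. Interpolation gives $|\mu_{S_0}-\rho_{t_*}|_\beta\le C\lambda^c$, which is at most $\eta/2$ for small $\lambda$. Elliptic regularity in Eq. (2) shows that every step preserves smoothness. ∎

**Lemma A.2 (One unit step).** *Let $a\ge\beta$ be a non-integer, and put $q_a=2(a+1-b)/(a+2)\in(1,2)$. There are $\eta_a,C_a>0$ with the following property. If $\mu$ is smooth, $|e|_b\le\eta_a$ and $|e|_{b-1}\le\ell\le1$, then the unit step with $\lambda=\ell^p$ has $\|\nabla v\|_\infty\le1/2$, and $e^+=\mu^+-\pi$ satisfies*
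$$1+|e^+|_a\le C_a(1+|e|_a),\qquad|e^+|_{b-1}\le C_a(1+|e|_a)\,\ell^{q_a}.$$

*Proof.* Let $a'\in\{b,a\}$. Lemma B.1 and the product estimate give
$$|v|_{a'}\le C(|e|_{a'-1}+|ev|_{a'}),\qquad|ev|_{a'}\le C(|e|_{a'}|v|_b+|e|_b|v|_{a'}).$$
For $a'=b$ and small $\eta_a$, these imply $|v|_b\le C\ell$. Log-convexity gives $|e|_b|e|_{a'-1}\le|e|_{b-1}|e|_{a'}\le\ell|e|_{a'}$. Substituting the first inequality into the second and absorbing, we obtain
$$|ev|_{a'}\le C\ell\,|e|_{a'}.\tag{A.1}$$
Eq. (B.1) with $\tau=0$ and $\tau=1$ now recovers the lost derivative:
$$|v|_{a'+1}\le C\big(|e|_{a'}+\ell^{-1}|ev|_{a'}\big)\le C|e|_{a'}.$$
The case $a'=b$ gives $\|\nabla v\|_\infty\le1/2$. The case $a'=a$ and Lemma B.3 give the bound on $|e^+|_a$.

Since $b-1+q_a\le a$, Eqs. (B.2) and (A.1) yield
$$|\lambda Lf|_{b-1}\le C\big(\ell^{q_a}|e|_a+\ell^{q_a-1}|ev|_a\big)\le C\ell^{q_a}|e|_a.$$
Also $\|R\|_\infty\le C\|v\|_\infty^2\le C\ell^2$. If $2^j\le\ell^{-2/(a+2)}$, then Eq. (3) gives
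$$2^{j(b-1)}\|P_je^+\|_\infty\le C\ell^{q_a}|e|_a+C2^{j(1+b)}\ell^2\le C(1+|e|_a)\ell^{q_a}.$$
For larger $j$, the left side is at most $2^{-j(a+1-b)}|e^+|_a\le\ell^{q_a}|e^+|_a$. ∎

*Proof of Theorem 4.1.* Let $\vartheta=(\beta-b)/(1+\beta-b)$. Choose $\kappa\in(0,\vartheta)$ such that $q_0:=q_\beta-2\kappa>1$. Apply Lemma A.1 with a small $\eta$. For $s\ge S_0$, write $e_s=\mu_s-\pi$ and take
$$\gamma_s=1,\qquad\lambda_s=\ell_s^p,\qquad\ell_{S_0}=\eta,\qquad\ell_{s+1}=\max\{|e_{s+1}|_{b-1},\ \ell_s^2\}.$$

We prove by induction that $|e_s|_{b-1}\le\ell_s\le\eta$ and $1+|e_s|_\beta\le\ell_s^{-\kappa}$. Both hold at $S_0$. If they hold at $s$, interpolation gives $|e_s|_b\le\ell_s^{\vartheta-\kappa}\le\eta_\beta$. For small $\eta$, Lemma A.2 then gives
$$|e_{s+1}|_{b-1}\le C_\beta\ell_s^{q_\beta-\kappa}\le\ell_s^{q_0},\qquad1+|e_{s+1}|_\beta\le C_\beta\ell_s^{-\kappa}\le\ell_s^{-q_0\kappa}.$$
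This closes the induction and shows that
$$\ell_s^2\le\ell_{s+1}\le\ell_s^{q_0}.\tag{A.2}$$
The same induction works for the rule $\ell_{s+1}=\ell_s^{q_0}$.

Now fix any non-integer $a\ge\beta$. Since $|e_s|_b\to0$, Lemma A.2 applies with this $a$ for all large $s$. Thus $|e_s|_a$ grows at most geometrically, and Eq. (A.2) gives $1+|e_s|_a\le\ell_s^{-o(1)}$. It follows that $\ell_{s+1}\le\ell_s^{q_a-o(1)}$.

Because $q_a\to2$ as $a\to\infty$, we get $\log\ell_{s+1}/\log\ell_s\to2$. Interpolating between $|e_s|_{b-1}$ and arbitrarily high norms, we conclude that
$$\log(1/\ell_s)=2^{(1+o(1))s},\qquad\|e_s\|_{C^j}\le\ell_s^{1-o(1)}\quad\text{for every }j.\tag{A.3}$$
The divergence bounds follow because $\pi$ is bounded below. ∎

### A.3 Proof of Theorem 4.2

Let $\phi=\gamma f$, $w=\phi'$ and $T=\mathrm{Id}-w$. Put $M=\|w\|_\infty$ and $\epsilon=\operatorname{Disc}(\mu^+)$. Non-folding means $w'<1$, so $|w'|\le2-w'$. Since $\int w'=\int|w|w'=0$ and $w$ has a zero, we have
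$$\|w'\|_{L^1}\le2,\qquad M\le1,\qquad\|ww'\|_{L^1}\le2\|w\|_{L^1}.$$

Choose a primitive $F$ of $\mu^+-\pi$ with $\|F\|_\infty\le\epsilon$, and set $H=F\circ T$. Changing variables gives $\mu=1-w'+H'$ in the sense of distributions. In particular $\operatorname{Disc}(\mu)\le2(M+\epsilon)$. It therefore suffices to prove $M^2\le C\epsilon$, and we may assume $M>0$.

Insert this expression for $\mu$ into Eq. (2) and multiply by $\gamma$. For every $g\in H^r$,
$$(1-\gamma)\int g'w+\frac12\int g''w^2+\lambda\langle L\phi,g\rangle=\int\big[(g'w)'-\gamma g'\big]H.\tag{A.4}$$

First take $g=\phi$. The cubic term $\int w'w^2$ vanishes. With $Q=\|\phi\|_L$, we obtain $(1-\gamma)\|w\|_{L^2}^2+\lambda Q^2\le5\epsilon\|w\|_{L^1}$. Hence
$$(1-\gamma)\|w\|_{L^1}\le5\epsilon,\qquad\lambda Q^2\le5\epsilon M.\tag{A.5}$$

Next we choose a test function that detects the quadratic term. We have $Q\ge cM$, and Bernstein's inequality gives
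$$\|w'\|_\infty\le C\sum_j2^j\min\{M,\,2^{-j(r-3/2)}Q\}\le CM(Q/M)^{1/(r-3/2)}.$$
Let $h=c_0(M/Q)^{1/(r-3/2)}$, where $c_0$ depends only on $k$ and is small enough that $h\le1/4$ and $h\|w'\|_\infty\le M/4$. Let $\chi_h$ be a standard mollifier supported in $[-h,h]$. Pick $x_0,x_1$ with $w(x_0)=0$ and $|w(x_1)|=M$. Let $g$ be the mean-zero solution of
$$g''=\chi_h(\cdot-x_1)-\chi_h(\cdot-x_0).$$
Then $\|g''\|_{L^1}\le2$, $\|g'\|_\infty\le2$ and $\|g\|_L\le Ch^{3/2-r}\le CQ/M$. Moreover,
$$\frac12\int g''w^2\ge\frac12\Big(\frac9{16}-\frac1{16}\Big)M^2=\frac{M^2}4.$$
The right side of Eq. (A.4) is at most $8\epsilon$. By Eq. (A.5), the first and third terms on the left have absolute values at most $10\epsilon$ and $C\lambda Q^2/M\le C\epsilon$. Thus $M^2\le C\epsilon$, which proves the one-step bound.

Iteration gives $c\operatorname{Disc}(\mu_S)\ge(c\operatorname{Disc}(\mu_0))^{2^S}$. To pass to the MMD, let $D=\operatorname{Disc}(\mu_S)$ and choose an arc $I$ with $\mu_S(I)-|I|\ge D/2$. Mollifying the indicator of a slightly larger arc gives $\psi\ge\mathbf 1_I$ with $\int\psi\le|I|+D/4$ and $\|\psi\|_{H^r}\le CD^{-r}$. Hence $\operatorname{MMD}(\mu_S,\pi)\ge cD^{r+1}$, and Eq. (4) follows.

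In higher dimension, translation invariance and uniqueness in Eq. (2) show that all witnesses and iterates depend on one coordinate. The argument above used only Eq. (2) and $\|\cdot\|_L\asymp\|\cdot\|_{H^r}$, so it applies to functions of that coordinate. ∎

## B Auxiliary Results

Let $\tilde A=A_\pi+\mathrm{Id}-\Pi$ and $G_\lambda=(\tilde A+\lambda L)^{-1}$. Both $\tilde A$ and $\tilde A+\lambda L$ are elliptic, self-adjoint and positive definite, so they are invertible on distributions.

**Lemma B.1.** *For $a\in\mathbb R$, $0\le\tau\le p$ and $\lambda=\ell^p\le1$,*
$$|G_\lambda z|_{a+2+\tau}\le C\ell^{-\tau}|z|_a,\tag{B.1}$$
$$|\lambda LG_\lambda z|_a\le C\ell^{\tau}|z|_{a+\tau}.\tag{B.2}$$
*For any probability measure $\mu$, the witness satisfies $f=G_\lambda\big(e+\nabla\cdot(ev)\big)$, where $v=\nabla f$.*

*Proof.* The last claim rearranges Eq. (2). Let $B=\tilde A^{-1}L$, so that $G_\lambda=(\mathrm{Id}+\lambda B)^{-1}\tilde A^{-1}$. Modulo $S^{p-1}_{1,0}$, the symbol of $B$ is $\sigma=\pi(x)^{-1}(1+|\xi|^2)^{p/2}$.

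Put $\chi_\lambda=(1+\lambda\sigma)^{-1}$. Uniformly in $\lambda$, the symbols $\chi_\lambda$ are bounded in $S^0_{1,0}$ and the symbols $\lambda\chi_\lambda$ are bounded in $S^{-p}_{1,0}$. By the composition formula, $\operatorname{Op}(\chi_\lambda)(\mathrm{Id}+\lambda B)-\mathrm{Id}$ is bounded in $\Psi^{-1}$. Hence
$$|u|_a\le C|(\mathrm{Id}+\lambda B)u|_a+C|u|_{a-1}.$$

The last term can be dropped. Otherwise there would be $\lambda_i\to\lambda_*\in[0,1]$ and $u_i$ with $|u_i|_a=1$ and $|(\mathrm{Id}+\lambda_iB)u_i|_a\to0$. By compactness, a subsequence would converge in $|\cdot|_{a-1}$ to some $u\ne0$ with $(\tilde A+\lambda_*L)u=0$, which is impossible.

Since $B^{-1}\in\Psi^{-p}$, we also get $\lambda|u|_{a+p}\le C|\lambda Bu|_a\le C|(\mathrm{Id}+\lambda B)u|_a$. This proves Eq. (B.1) for $\tau\in\{0,p\}$, and log-convexity gives the intermediate values. Eq. (B.2) follows from Eq. (B.1) with $(a+\tau,\,p-\tau)$ in place of $(a,\tau)$. ∎

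**Lemma B.2.** *For probability measures $\mu,\nu$ and $\lambda\le1$,*
$$\|f_{\mu,\lambda}\|_{H^r}\le C\lambda^{-1},\qquad\|f_{\mu,\lambda}-f_{\nu,\lambda}\|_{H^r}\le C\lambda^{-2}W_1(\mu,\nu).$$

*Proof.* Testing Eq. (2) with $f_{\mu,\lambda}$ gives the first bound. Let $u=f_{\mu,\lambda}-f_{\nu,\lambda}$. Subtracting the two equations and using $H^r\subset C^3$,
$$\lambda\|u\|_L^2\le\langle\mu-\nu,\ u-\nabla f_{\nu,\lambda}\cdot\nabla u\rangle\le C\lambda^{-1}W_1(\mu,\nu)\|u\|_L.\qquad∎$$

**Lemma B.3.** *Let $T=\mathrm{Id}-v$, where $v$ has mean zero and $\|\nabla v\|_\infty\le1/2$. If $\|\mu-\pi\|_\infty\le1$ and $a>0$ is a non-integer, then $|T_\#\mu|_a\le CB$, where $B=1+|\mu|_a+|v|_{a+1}$.*

*Proof.* We have $T_\#\mu=u\circ T^{-1}$ with $u=\mu/\det\nabla T$. The product and composition estimates give $\|u\|_\infty\le C$ and $|u|_a\le CB$. For $a<1$ this suffices, because $T^{-1}$ is 2-Lipschitz. For $a>1$, the Hölder estimates for compositions and inverses [11, Appendix A] give
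$$|u\circ T^{-1}|_a\le C\big(|u|_a+\|u\|_{C^1}(1+|v|_a)\big).$$
Interpolation gives $\|u\|_{C^1}\le CB^{1/a}$ and $1+|v|_a\le CB^{1-1/a}$. ∎

## C Convergence Analysis of the Particle Implementation

We prove Theorem 5.1. Fix $\varepsilon\in(0,1/(4d))$, take $N$ large, and put $h=N^{-1/d+\varepsilon}$.

We call $\mu$ *$(h',\eta')$-close* to a density $\rho$ if some probability density $\nu$ satisfies $W_\infty(\mu,\nu)\le h'$ and $\|\nu-\rho\|_\infty\le\eta'$. We write $X\lessapprox Y$ if $X\le C_\zeta N^\zeta Y$ for every $\zeta>0$, with deterministic constants $C_\zeta$. We chain this relation only a bounded number of times.

**Step 1: Following the population descent.** Partition the torus into cubes $Q$ of side $1/\lceil1/h\rceil$. On each cube set $\nu_0=\mu_0\,\hat\mu_0(Q)/\mu_0(Q)$. Since $N\mu_0(Q)\ge cN^\varepsilon$, Chernoff's inequality and a union bound show that, with probability at least $1-1/N$,
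$$|\hat\mu_0(Q)/\mu_0(Q)-1|\le N^{-\varepsilon/4}\quad\text{for all }Q.$$
We work on this event. Then $\hat\mu_0$ is $(\sqrt d\,h,\,CN^{-\varepsilon/4})$-close to $\mu_0$.

Run the schedule of Theorem 4.1 on both $\mu_0$ and $\hat\mu_0$, with witnesses $f_s,\hat f_s$ and maps $T_s,\hat T_s$. Suppose $\hat\mu_s$ is $(h_s,\eta_s)$-close to $\mu_s$ through $\nu_s$. Lemma B.2 gives
$$\xi_s:=\|\hat f_s-f_s\|_{C^2}\le C\lambda_s^{-2}(h_s+\eta_s),\qquad\|f_s\|_{C^3}\le C\lambda_s^{-1}.$$
If $\xi_s\le1/4$, then $\|\nabla\hat T_s-\mathrm{Id}\|_\infty\le3/4$ and $\|\hat T_s^{-1}-T_s^{-1}\|_\infty\le C\xi_s$. Take $\nu_{s+1}=(\hat T_s)_\#\nu_s$. Since $\sup_s\|\mu_s\|_{C^1}<\infty$, the change of variables formula allows $h_{s+1}=2h_s$ and $\eta_{s+1}=C(\eta_s+\xi_s/\lambda_s)$. Thus
$$h_{s+1}+\eta_{s+1}\le C\lambda_s^{-3}(h_s+\eta_s).$$

By Eq. (A.2), there is $C_1\ge1$ such that $\prod_{i<s}(C\lambda_i^{-3})\le C\ell_s^{-C_1}$ for $s\ge S_0$. Put $c_1=\varepsilon/(16C_1)$, and let $S_1$ be the first index with $\ell_{S_1}\le N^{-c_1}$. Then $\ell_{S_1}\ge N^{-2c_1}$. By induction, $\xi_s$ and $\eta_{s+1}$ are at most $CN^{-\varepsilon/8}$ for all $s<S_1$, which justifies the condition $\xi_s\le1/4$.

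Eq. (A.3) gives
$$S_1=(1+o(1))\log_2\log N,\qquad\|\mu_{S_1}-\pi\|_\infty\le\eta:=N^{-c_1/2}.$$
Call a measure *regular* if it is $(h',\eta')$-close to $\pi$ with $h'\lessapprox h$ and $\eta'\lessapprox\eta$. Since $2^{S_1}\lessapprox1$, the measure $\hat\mu_{S_1}$ is regular.

**Step 2: One unit step for a regular measure.** Let $n=r+d/2$, so that $\max\{r,d+2\}<n<p$. Let $\ell_{\min}=h/\eta\le N^{-1/d+2\varepsilon}$. For $\ell\in[\ell_{\min},1]$ define
$$t_j=2^j\ell,\qquad\|z\|_{(\ell)}=\sup_j\frac{\|P_jz\|_\infty}{t_j+t_j^n}.$$

**Lemma C.1.** *Let $\mu$ be regular and $\ell\in[\ell_{\min},1]$.*

*(i) We have $\|P_je\|_\infty\lessapprox\eta(1+t_j^n)$ for all $j$.*

*(ii) Suppose $\|e\|_{(\ell)}\lessapprox u\le1$. Then the unit step with $\lambda=\ell^p$ is non-folding, $\mu^+$ is regular, and $\|P_je^+\|_\infty\lessapprox u^2t_j^2+u\,t_j^n$ for all $j$.*

*Proof.* For a scalar- or tensor-valued measure $w$, let $[w]=\sup_x\ell^{-d}|w|(B(x,\ell))$. A ball of radius $2^{-j}$ has $|w|$-mass at most $C(2^{-j}+\ell)^d[w]$. The rapid decay of the kernel of $P_j$ therefore gives
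$$\|P_j\nabla^iw\|_\infty\le C2^{ij}(1+t_j)^d[w]\qquad(i=0,1,2).\tag{C.1}$$
In particular, $\|\nabla^iw\|_{(\ell)}\le C\ell^{-i}[w]$ for $i=1,2$.

Split any $z$ as $z_1+z_2$, where $z_1=\sum_{t_j\le1}P_jz$. Then $|z_1|_{-1}\le C\ell\|z\|_{(\ell)}$ and $|z_2|_{-n}\le C\ell^n\|z\|_{(\ell)}$. Apply Lemma B.1 to each part, using $n<p$, $\ell\ge1/N$ and $\|\cdot\|_\infty\le C_\zeta|\cdot|_\zeta$. This gives
$$\ell^{-1}\|\nabla G_\lambda z\|_\infty+\|\nabla^2G_\lambda z\|_\infty+\ell^{-n}|\lambda LG_\lambda z|_{-n}\lessapprox\|z\|_{(\ell)}.\tag{C.2}$$
Eq. (B.1) with $a=0$ and small $\tau$ also gives $\|\nabla^2G_\lambda z\|_\infty\lessapprox\|z\|_\infty$.

Let $\nu$ be the density in the definition of regularity. Note that $h'\lessapprox\eta\ell$, so $h'\le\ell$ and $[\mu]\le C$. Transport $\nu$ to $\mu$ along segments of length at most $h'$, and let $w$ be the time-integrated flux. Then
$$e=(\nu-\pi)-\nabla\cdot w,\qquad[w]\le Ch'\lessapprox\eta\ell.$$
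Together with Eq. (C.1), this proves (i).

Let $V=\ell^{-1}\|v\|_\infty+\|\nabla v\|_\infty$, which is finite. The product rule gives
$$ev=(\nu-\pi)v+(\nabla v)w-\nabla\cdot(v\otimes w).$$
By Eq. (C.1), $\|\nabla\cdot(ev)\|_{(\ell)}\lessapprox\eta V$. Since $f=G_\lambda(e+\nabla\cdot(ev))$, Eq. (C.2) gives $V\lessapprox u+\eta V$. As $\eta$ is a negative power of $N$, it follows that $V\lessapprox u$.

Treating $\nu-\pi$ separately in the same formula for $f$ gives
$$\|\nabla v\|_\infty\lessapprox\|\nu-\pi\|_\infty+\|\nabla\cdot w\|_{(\ell)}+\eta V\lessapprox\eta.$$
Since $v$ has mean zero, $\|v\|_{C^1}\lessapprox\eta$. The step is therefore non-folding, and the density $(\mathrm{Id}-v)_\#\nu$ shows that $\mu^+$ is regular.

Finally, Eq. (C.2) gives $|\lambda Lf|_{-n}\lessapprox u\ell^n$, and we have $[R]\le C\|v\|_\infty^2\lessapprox u^2\ell^2$. By Eqs. (3) and (C.1),
$$\|P_je^+\|_\infty\lessapprox u\,t_j^n+u^2t_j^2(1+t_j)^d\le C(u^2t_j^2+u\,t_j^n).\qquad∎$$

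**Step 3: Lowering the regularization.** Start from $\hat\mu_{S_1}$ with $\ell=1$. After each unit step with $\lambda=\ell^p$, replace $\ell$ by $\ell'=\max\{\eta^{1/3}\ell,\ \ell_{\min}\}$. We claim that $\|e\|_{(\ell)}\lessapprox\eta^{1/6}$ throughout. At $\ell=1$ this follows from Lemma C.1(i).

For the inductive step, put $t_j'=2^j\ell'$. If $t_j'\ge1$, part (i) applied to $\mu^+$ at scale $\ell'$ gives the required bound. If $t_j'<1$, combine it with part (ii), taking $u=1$:
$$\|P_je^+\|_\infty\lessapprox\min\{\eta,\ t_j^2+t_j^n\}\le2\eta^{1/2}t_j\le2\eta^{1/6}t_j'.$$
This proves the claim. The scale $\ell_{\min}$ is reached after a number of steps bounded independently of $N$.

**Step 4: Raising the regularization.** Put $\ell_*=\eta^{1/(6n)}\ell_{\min}$ and $u(\ell)=(\ell_*/\ell)^n$. Step 3 ends with $\|e\|_{(\ell)}\lessapprox u(\ell)$ at $\ell=\ell_{\min}$. After each further unit step, replace $\ell$ by $\ell'=\min\{\ell^2/\ell_*,\ 1\}$. Since $\ell'/\ell_*\le(\ell/\ell_*)^2$, we have
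$$u(\ell)\,t_j^n=u(\ell')\,(t_j')^n,\qquad u(\ell)^2t_j^2\le u(\ell')\,(t_j')^2.$$
Lemma C.1(ii) therefore gives $\|e^+\|_{(\ell')}\lessapprox u(\ell')$.

The ratio $\ell/\ell_*$ starts at a positive power of $N$ and is squared at each step. Hence $\ell=1$ after a bounded number of steps, and we stop there. The whole schedule is deterministic and has length $S=S_1+\mathcal O(1)$.

At this point $e=\hat\mu_S-\pi$ satisfies $\|P_je\|_\infty\lessapprox(2^j\ell_{\min})^n$. When $2^j\ell_{\min}\ge1$, regularity and Eq. (C.1) at scale $\ell_{\min}$ also give
$$\|P_je\|_{L^2}^2\le\|P_je\|_{L^1}\|P_je\|_\infty\le C(2^j\ell_{\min})^d.$$
Since $d<2r<2n$,
$$\operatorname{MMD}^2(\hat\mu_S,\pi)\lessapprox\sum_j2^{-2rj}\min\big\{(2^j\ell_{\min})^{2n},\ (2^j\ell_{\min})^d\big\}\le C\ell_{\min}^{2r}.$$
Thus $\operatorname{MMD}(\hat\mu_S,\pi)\le N^{-r/d+3r\varepsilon}$ for large $N$. Renaming $\varepsilon$ completes the proof of Theorem 5.1. ∎
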